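# Optimal Rates for Inverse Reinforcement Learning under Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study entropy-regularized inverse reinforcement learning (IRL) with $d$-dimensional linear rewards and known dynamics on Borel spaces. Schlaginhaufen and Kamgarpour (2026) proved a fast rate for Min-Max-IRL, in which both the rate and the required sample size deteriorate with the smallest Hessian eigenvalue. They asked whether a tractable estimator can be statistically optimal under stochastic dynamics. We give such an estimator. For a well-specified expert, under their sample-size condition, two convex programs attain the KL risk $(d+\log\delta^{-1})/n$ from $n$ trajectories with probability $1-\delta$. This is minimax optimal up to a universal constant. With logarithmically many convex programs, we obtain an $O(n^{-1})$ oracle inequality for every $n$, under misspecification and with no eigenvalue assumption. For Min-Max-IRL itself, we sharpen the rate and reduce the required sample size by a factor of up to $d$. Finally, we show that a nearly linear dependence on the inverse temperature is unavoidable in polynomial time unless NP = RP.

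## 1 Introduction

Inverse reinforcement learning explains demonstrations through a reward that the demonstrator optimizes. With entropy regularization (Ziebart, 2010), each reward determines one law on trajectories, so fitting a $d$-dimensional linear reward is a parametric estimation problem. One would like an error of order $d/n$ from $n$ demonstrations, and one would like to reach it by convex optimization.

The strongest finite-sample result we know is due to Schlaginhaufen and Kamgarpour (2026), cited below as [SK]. At temperature $\beta$, the convex Min-Max-IRL estimator has excess KL risk of order $d_\star\log(\delta^{-1})/(\beta n)$ after a burn-in. For a well-specified expert, the effective dimension $d_\star$ equals $\beta d$ under deterministic dynamics, but transition noise can make it arbitrarily larger. The burn-in grows with $d_\star$ and with the inverse of the smallest Hessian eigenvalue. The later extension to active IRL by Villin et al. (2026) retains both features. Maximum likelihood avoids them in Hellinger distance [SK, Corollary F.5], but its objective is nonconvex. Whether optimality and tractability are compatible is left open in [SK], even for tabular problems.

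For a fixed model and $n\to\infty$, efficient estimators can be built from a pilot estimate. Examples are one-step estimators (van der Vaart, 1998, Section 5.7), sequential pseudo-likelihood for finite dynamic choice models (Aguirregabiria and Mira, 2002), and debiased estimators of reward functionals (van der Laan et al., 2025). Those guarantees are asymptotic. In the static case of logistic regression, sharp finite-sample bounds are known for Gaussian and regular designs (Chardon et al., 2024). Mourtada and Gaïffas (2022) give an eigenvalue-free bound of a similar form to ours, in expectation, for an improper logistic predictor.

In this paper, we subtract an estimate of the transition noise from the observed features before solving the min-max problem. The resulting feature estimate is the advantage-sum estimator of Zinkevich et al. (2006). Swamy et al. (2022) also use known dynamics to reduce variance in imitation learning. Our contribution is a finite-sample analysis showing that this correction improves its own pilot from any starting point, without curvature assumptions.

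**Contributions.**

1. In Section 3, we prove two structural inequalities. The first shows that cumulative advantages are Lipschitz in the Hellinger distance. The second controls the risk without confining the estimator to a region where the Hessian is stable.
2. In Section 4.2, we strengthen the main theorem of [SK] for the same estimator under the same assumptions (Theorem 4.1). In the well-specified deterministic case, the burn-in falls from $\kappa d\log\delta^{-1}$ to $\kappa\log(2d/\delta)$, where $\kappa$ is a condition number.
3. In Section 4.3, we prove our main result (Theorem 4.2). It gives a fast rate at every sample size, and the optimal rate under arbitrary dynamics after a burn-in.
4. In Sections 4.4 and 4.5, we give a matching statistical lower bound, show that Min-Max-IRL cannot achieve Theorem 4.2, and determine the exponent of the inverse temperature that polynomial-time estimators must pay in tabular MDPs.

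## 2 Problem Statement

### 2.1 Notation

We write $\|x\|_{\mathsf A}^2=x^\top\mathsf Ax$ and $x_-=\max\{-x,0\}$. The squared Hellinger distance $D_{\mathsf H}^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ is at most $\min\{2,D_{\mathsf{KL}}(P,Q)\}$. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are universal. In hypotheses, $C$ is sufficiently large and $c$ is sufficiently small. Throughout, $\delta\in(0,1/2]$ and

$$
\ell=\log(1/\delta),\qquad \Lambda=\log(2d/\delta),\qquad \epsilon_n=\frac{d+\ell}{n}.
$$

We often use $\max\{1,\ell\}\le\Lambda\lesssim n\epsilon_n$.

### 2.2 MDP Setup

We use the model of [SK]. The MDP has horizon $T$, Borel state and action spaces $\mathcal S,\mathcal A$, a known initial law $\mathbb P_0$, and known transition kernels $\mathbb P_t$. A Markov policy $\pi$ induces a law $P^\pi$, with expectation $\mathbb E^\pi$, on trajectories $\tau=(s_1,a_1,\dots,s_T,a_T)$.

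Rewards are $\langle\theta,\phi_t(s,a)\rangle$ with $\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B_\theta\}$. The features are bounded and measurable, and $\|\sum_{k=t}^T\phi_k\|\le B_\phi$ for all $t$. Put $\phi(\tau)=\sum_t\phi_t(s_t,a_t)$ and $\phi(\pi)=\mathbb E^\pi\phi(\tau)$. For $\beta>0$, the optimal value is the convex function

$$
J^\star(\theta)=\max_\pi\ \langle\theta,\phi(\pi)\rangle+\beta\sum_t\mathbb E^\pi\big[\mathrm{Ent}(\pi_t(\cdot\mid s_t))\big],
$$

where entropy is relative to a finite measure on $\mathcal A$. Let $\pi_\theta$ be the soft-optimal policy and $P_\theta$ its trajectory law.

Let $V_t^\pi,Q_t^\pi$ be the unregularized, vector-valued value functions of the features. Define the cumulative advantage and the transition noise by

$$
Z^\pi=\sum_{t=1}^T\big(Q_t^\pi(s_t,a_t)-V_t^\pi(s_t)\big),\qquad
M^\pi=\sum_{t=0}^{T-1}\big(V_{t+1}^\pi(s_{t+1})-\mathbb P_tV^\pi_{t+1}(s_t,a_t)\big),
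$$

where $\mathbb P_0V_1^\pi=\phi(\pi)$. For any two policies [SK, Lemma A.5],

$$
\phi(\tau)=\phi(\pi)+Z^\pi+M^\pi,\qquad
\mathbb E^\pi Z^\pi=\mathbb E^\pi M^{\pi'}=0,\qquad
\mathbb E^\pi\big[Z^\pi(M^{\pi'})^\top\big]=0. \tag{1}
$$

The first identity is a telescoping sum. The others hold because, under $P^\pi$, the summands are martingale differences at distinct steps of the sequence $s_1,a_1,s_2,\dots$

The laws $P_\theta$ have positive densities $p_\theta$ with respect to a common measure. By [SK, Lemma A.10 and Corollaries A.11–A.12], they satisfy

$$
g_\theta:=\nabla_\theta\log p_\theta=\beta^{-1}Z^{\pi_\theta},\qquad
\mathsf H(\theta):=\nabla^2J^\star(\theta)=\beta\,\mathbb E^{\pi_\theta}[g_\theta g_\theta^\top], \tag{2}
$$

$$
\beta D_{\mathsf{KL}}(P_{\theta'},P_\theta)=J^\star(\theta)-J^\star(\theta')-\langle\nabla J^\star(\theta'),\theta-\theta'\rangle. \tag{3}
$$

As in [SK], $B_A>0$ bounds $\sup_{\theta\in\mathbb R^d}\|Z^{\pi_\theta}\|$ almost surely under these laws. The choice $B_A=2TB_\phi$ is valid for all policies, and $B_A=2B_\phi$ is valid under deterministic dynamics.

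### 2.3 Optimization Objectives

We observe independent trajectories $\tau^1,\dots,\tau^n$ from the law $P^{\mathsf E}$ of an expert $\pi^{\mathsf E}$. Fix a minimizer $\theta_\star$ over $\Theta$ of $L(\theta)=J^\star(\theta)-\langle\theta,\phi(\pi^{\mathsf E})\rangle$. Write $P_\star,\mathbb E_\star,g,\mathsf H_\star$ for the objects at $\theta_\star$, and $\mathsf I=\mathsf H_\star/\beta=\mathbb E_\star[gg^\top]$ for the Fisher information. The problem is *well-specified* if $P^{\mathsf E}=P_\star$.

The excess risk is $\mathcal E(\theta)=(L(\theta)-L(\theta_\star))/\beta$. For $\theta\in\Theta$,

$$
D_{\mathsf{KL}}(P^{\mathsf E},P_\theta)=D_{\mathsf{KL}}(P^{\mathsf E},P_\star)+\mathcal E(\theta),\qquad
D_{\mathsf{KL}}(P_\star,P_\theta)\le\mathcal E(\theta). \tag{4}
$$

The identity is from [SK, Section 3]. The inequality follows from (3) and first-order optimality of $\theta_\star$.

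**Min-Max-IRL.** This estimator minimizes $J^\star(\theta)-\langle\theta,\frac1n\sum_i\phi(\tau^i)\rangle$ over $\Theta$.

**Denoised-IRL.** Given a pilot policy $\tilde\pi$ and $n$ fresh trajectories, a *denoised step* solves

$$
\min_{\theta\in\Theta}\ J^\star(\theta)-\Big\langle\theta,\ \phi(\tilde\pi)+\frac1n\sum_{i=1}^nZ^{\tilde\pi}(\tau^i)\Big\rangle \tag{5}
$$

to accuracy $\beta/n$. By (1), the feature estimate in (5) is unbiased for $\phi(\pi^{\mathsf E})$, whatever the pilot.

Denoised-IRL starts at $\theta_0=0$. For $k=1,\dots,K=\lfloor\log_2(n+1)\rfloor$, it computes $\theta_k$ by a denoised step with pilot $\pi_{\theta_{k-1}}$ on $2^{k-1}$ fresh trajectories. It returns $\theta_K$. Frostig et al. (2015) use geometrically growing batches in a similar way.

Each step is a Min-Max-IRL problem with a different linear term, so any solver for that problem applies. The only additional work is to evaluate the pilot's feature value functions. In tabular MDPs, backward induction and the ellipsoid method give polynomial running time.

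Both estimators obey one basic inequality. If $\theta$ minimizes $J^\star-\langle\cdot,f\rangle$ over $\Theta$ to accuracy $\beta\varepsilon$, comparison with $\theta_\star$ gives

$$
\mathcal E(\theta)\le\langle u,\theta-\theta_\star\rangle+\varepsilon,\qquad u=\beta^{-1}\big(f-\phi(\pi^{\mathsf E})\big). \tag{6}
$$

## 3 Structural Inequalities

Our first inequality bounds the noise left by an imperfect pilot. It needs no density-ratio or curvature condition.

**Lemma 3.1 (Hellinger stability).** Suppose $\|Z^\pi\|,\|Z^{\pi'}\|\le B_A$ almost surely under both $P^\pi$ and $P^{\pi'}$. Then

$$
\mathbb E^\pi\|Z^{\pi'}-Z^\pi\|^2\le4B_A^2\,D_{\mathsf H}^2(P^\pi,P^{\pi'}).
$$

*Proof.* By (1), the difference $X=Z^{\pi'}-Z^\pi$ equals a constant plus $M^\pi-M^{\pi'}$. Hence

$$
\mathbb E^\pi[Z^\pi X^\top]=0,\qquad \mathbb E^{\pi'}[Z^{\pi'}X^\top]=0. \tag{7}
$$

Let $a^2=\mathbb E^\pi\|X\|^2$ and $b^2=\mathbb E^{\pi'}\|X\|^2$, and let $p,p'$ be densities of the two laws. By (7) and Cauchy–Schwarz,

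$$
a^2=(\mathbb E^\pi-\mathbb E^{\pi'})\langle X,Z^{\pi'}\rangle
\le B_A\int\|X\|\,\big|\sqrt p-\sqrt{p'}\big|\,\big(\sqrt p+\sqrt{p'}\big)
\le B_AD_{\mathsf H}\,(a+b).
$$

By symmetry, $b^2$ obeys the same bound. Thus $\max\{a,b\}\le2B_AD_{\mathsf H}$. ∎

The second inequality bounds the right side of (6). Self-concordance arguments usually do this by first placing the estimator in a Dikin ellipsoid, on which the Hessian is nearly constant (Bach, 2010; Ostrovskii and Bach, 2021; [SK]). We use convex duality instead. Put $G=B_A/\beta$ and

$$
\nu(w)=\mathbb E_\star\big[(1+\langle w,g\rangle)_-\big].
$$

This is the negative mass of the signed measure $(1+\langle w,g\rangle)P_\star$.

**Lemma 3.2 (Dual bound).** For all $\theta,w\in\mathbb R^d$, with $\Delta=\theta-\theta_\star$,

$$
\langle\mathsf Iw,\Delta\rangle\le D_{\mathsf{KL}}(P_\star,P_\theta)+\|w\|_{\mathsf I}^2+G\|\Delta\|\,\nu(w).
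$$

*Proof.* Let $W=\langle w,g\rangle$ and

$$
R=\log(p_\theta/p_{\theta_\star})=\int_0^1\langle\Delta,g_{\theta_\star+\alpha\Delta}\rangle\,d\alpha.
$$

Then $|R|\le G\|\Delta\|$ almost surely. By (2) and (7), $\mathbb E_\star[g\,g_{\theta'}^\top]=\mathsf I$ for every $\theta'$. Therefore $\mathbb E_\star[WR]=\langle\mathsf Iw,\Delta\rangle$.

For all real $W$ and $R$,

$$
WR\le(e^R-1-R)+W^2+|R|\,(1+W)_-.
$$

For $W\ge-1$, this holds because $\sup_R\{(1+W)R-e^R+1\}=(1+W)\log(1+W)-W\le W^2$. For $W<-1$, write $WR=-R+(1+W)R$ and use $W^2\ge1$. Now take expectations, and note that $\mathbb E_\star[e^R-1-R]=D_{\mathsf{KL}}(P_\star,P_\theta)$. ∎

The Dikin condition on $w$ forces $|\langle w,g\rangle|\le1$ on almost every trajectory. Lemma 3.2 only needs $\langle w,g\rangle\ge-1$ on most trajectories. For a random $w$, this requires far fewer samples.

## 4 Statistical Guarantees

### 4.1 Setup

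Let $\lambda_\star\ge0$ be the smallest eigenvalue of $\mathsf H_\star$, and define

$$
S=\frac{2B_AB_\theta}{\beta},\qquad \kappa=\frac{B_A^2}{\beta\lambda_\star}.
$$

The scale $S$ is always finite and bounds $G\|\theta-\theta_\star\|$ on $\Theta$. The condition number $\kappa$ may be infinite, and $\kappa\ge d$ because $\operatorname{tr}\mathsf I\le G^2$.

When $\lambda_\star>0$, let $d_\star$ and $v_\star\le d_\star$ be the trace and the largest eigenvalue of $\mathsf H_\star^{-1/2}\Sigma^{\mathsf E}\mathsf H_\star^{-1/2}$, where $\Sigma^{\mathsf E}$ is the covariance of $\phi(\tau)$ under the expert. In the well-specified case, (1) gives $d_\star\ge\beta d$. If the dynamics are also deterministic, then $d_\star=\beta d$ and $v_\star=\beta$.

The result we improve is [SK, Theorem 4.4]. It assumes $\lambda_\star>0$ and

$$
n\ge C\kappa\,\ell\,\max\{d_\star/\beta,\ B_\phi/B_A\}. \tag{8}
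$$

It states that, with probability at least $1-\delta$, Min-Max-IRL satisfies

$$
\beta\mathcal E(\hat\theta)+\|\hat\theta-\theta_\star\|_{\mathsf H_\star}^2\lesssim\frac{d_\star\ell}{n}+\frac{B_\phi^2\ell^2}{\lambda_\star n^2}, \tag{9}
$$

$$
D_{\mathsf H}^2(P_\star,P_{\hat\theta})\asymp D_{\mathsf{KL}}(P_\star,P_{\hat\theta})\asymp D_{\mathsf{KL}}(P_{\hat\theta},P_\star)\asymp\beta^{-1}\|\hat\theta-\theta_\star\|^2_{\mathsf H_\star}. \tag{10}
$$

### 4.2 Upper Bound for Min-Max-IRL

**Theorem 4.1.** Let $\lambda_\star>0$, and put

$$
m_\star=\max\Big\{\frac{v_\star}{\beta},\frac{B_\phi}{B_A}\Big\},\qquad
\bar\epsilon_n=\frac{d_\star+v_\star\ell}{\beta n}+\frac{B_\phi^2\ell^2}{\beta\lambda_\star n^2}.
$$

Suppose that

$$
n\ge C\kappa\,m_\star\log\frac{2+d_\star/(\beta m_\star)}{\delta}. \tag{11}
$$

Then, with probability at least $1-\delta$, Min-Max-IRL satisfies:

1. *(Excess risk)* $\mathcal E(\hat\theta)\lesssim\bar\epsilon_n$.
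2. *(Parameter error)* $\|\hat\theta-\theta_\star\|^2_{\mathsf H_\star}\lesssim\beta\bar\epsilon_n(1+\kappa\bar\epsilon_n)$.
3. *(Equivalences)* If $\kappa\bar\epsilon_n\le c$, then (10) holds.

Condition (8) implies both (11) and $\kappa\bar\epsilon_n\le c$.

Theorem 4.1 therefore contains (9) and (10), and it replaces $d_\star\ell$ by $d_\star+v_\star\ell$. In the well-specified deterministic case with $B_A=2B_\phi$, it gives KL risk $O(\epsilon_n)$ once $n\ge C\kappa\log(2d/\delta)$. Condition (8) asks for $n\ge C\kappa d\log(1/\delta)$. The proof is in Appendix B.1.

### 4.3 Upper Bound for Denoised-IRL

Our main result removes $d_\star$. Its first part also removes the burn-in and the assumption $\lambda_\star>0$. We assume $P^{\mathsf E}\ll P_\star$, since otherwise every $D_{\mathsf{KL}}(P^{\mathsf E},P_\theta)$ is infinite. Misspecification is measured by $h=D_{\mathsf H}(P^{\mathsf E},P_\star)$.

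**Theorem 4.2.** Let $P^{\mathsf E}\ll P_\star$. Under arbitrary dynamics, each of the following holds with probability at least $1-\delta$.

1. *(Every sample size)* For any $n\ge1$, and even if $\lambda_\star=0$, Denoised-IRL satisfies
$$
\mathcal E(\hat\theta)\lesssim\epsilon_n+\frac{S^2\Lambda}{n}+Sh\sqrt{\frac\Lambda n}.
$$
Consequently, for all $\alpha\in(0,1]$,
$$
D_{\mathsf{KL}}(P^{\mathsf E},P_{\hat\theta})\le(1+\alpha)\min_{\theta\in\Theta}D_{\mathsf{KL}}(P^{\mathsf E},P_\theta)+C\,\frac{d+\ell+\alpha^{-1}S^2\Lambda}{n}. \tag{12}
$$

2. *(After a burn-in)* If $\lambda_\star>0$ and $n\ge C\kappa\Lambda(S+\sqrt d+\kappa h^2)$, the same estimator satisfies
$$
\mathcal E(\hat\theta)\lesssim\epsilon_n':=\frac{d+\ell+\kappa h^2\Lambda}{n},\qquad
\|\hat\theta-\theta_\star\|^2_{\mathsf H_\star}\lesssim\beta\epsilon_n'(1+\kappa\epsilon_n).
$$

3. *(Two convex programs)* Suppose the problem is well-specified, $\lambda_\star>0$, and (8) holds. Run Min-Max-IRL on half of the data, and use its policy as the pilot of one denoised step on the other half. The output satisfies (10) and
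$$
D_{\mathsf{KL}}(P^{\mathsf E},P_{\hat\theta})+\beta^{-1}\|\hat\theta-\theta_\star\|^2_{\mathsf H_\star}\lesssim\frac{d+\log(1/\delta)}{n}.
$$

Part 3 answers the question of [SK] under their own sample-size condition. Parts 1 and 2 concern a single procedure, which does not need to know $\delta$, $\lambda_\star$ or $h$.

*Proof sketch.* We split the noise of a denoised step in two. One part has covariance at most $4\mathsf I$ and is handled by Lemma 3.2. By Lemma 3.1, the other has second moment of order $G^2(h^2+\tilde h^2)$, where $\tilde h$ is the Hellinger error of the pilot. The pilot therefore adds $O(S\tilde h\sqrt{\Lambda/n})$ to the risk, which is at most $\tilde h^2/4+O(S^2\Lambda/n)$. Since $\tilde h^2$ is at most the pilot's excess risk, the error contracts from any starting point. Under curvature, the last two steps also remove the term in $S^2$. Appendices B.2 and B.3 give the full proof.

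### 4.4 Lower Bounds

Adding a two-point argument to the lower bound of [SK] shows that $\epsilon_n$ is the optimal rate in every identifiable model, including its dependence on $\delta$.

**Proposition 4.3.** Let $\mathsf H(\theta^\circ)\succ0$, let $U$ be a neighborhood of $\theta^\circ$, and let $\delta\le1/8$. For all sufficiently large $n$ and every estimator $\hat\theta$, there is $\theta\in U$ such that, with probability greater than $\delta$ under $P_\theta^{\otimes n}$,

$$
\min\big\{D_{\mathsf{KL}}(P_\theta,P_{\hat\theta}),\ \beta^{-1}\|\hat\theta-\theta\|^2_{\mathsf H(\theta)}\big\}\ge c\,\epsilon_n.
$$

The next result shows that Theorem 4.2 requires a change of estimator. It also shows that the burn-in of Theorem 4.1 has the right worst-case order under deterministic dynamics.

**Proposition 4.4.**

1. For every $n$, there is a well-specified instance with $d=T=\beta=1$ and $S\le2$ on which Min-Max-IRL has KL risk at least $1/(12\sqrt n)$ with probability at least $1/4$.
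2. For every $d$, there are well-specified deterministic instances with $m_\star=1$ and arbitrarily large $\kappa$ for which the following holds. If $1\le n\le\frac{\kappa}{16}\log\frac d{2\delta}$, then on an event of probability at least $\delta$, the KL risk of Min-Max-IRL tends to infinity as $B_\theta\to\infty$.

On the instances of Part 1, Denoised-IRL has risk $O(\ell/n)$. Both propositions are proved in Appendix C.

### 4.5 Implications for Computation

For a well-specified expert, maximum likelihood has squared Hellinger error $O((d\log(e+Sn)+\ell)/n)$. This is [SK, Corollary F.5], whose proof does not use $\lambda_\star>0$. In contrast, (12) is polynomial in $S$. We show that efficient estimators cannot avoid a polynomial dependence.

Call an instance *tabular* if $\mathcal S$ and $\mathcal A$ are finite, entropy is relative to counting measure, and the model is given by explicit rational data. Take $B_A=2TB_\phi$ and put $N=d+T|\mathcal S||\mathcal A|$.

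**Theorem 4.5.** Consider well-specified tabular instances and $n\ge2$.

1. *(Upper bound)* Use the empirical action frequencies of half of the data as the pilot of one denoised step on the other half. This takes polynomial time and, with probability at least $1-\delta$,
$$
D_{\mathsf{KL}}(P^{\mathsf E},P_{\hat\theta})\lesssim(1+S)\,\frac{N\log(nN/\delta)}{n}.
$$
2. *(Hardness)* Fix $\alpha\in(0,1]$ and $r\ge1$. Unless NP = RP, no randomized algorithm running in time polynomial in $n$, $1/\beta$ and the input size returns, on every such instance and with probability at least $2/3$, a parameter $\hat\theta\in\mathbb R^d$ with
$$
D_{\mathsf H}^2(P^{\mathsf E},P_{\hat\theta})\le(1+S)^{1-\alpha}\,\frac{(N\log 2n)^r}{n}. \tag{13}
$$

The proof is in Appendix D. The reduction hides a satisfiability problem in states that are too rare to be observed but valuable enough to determine the expert's actions.

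## 5 Conclusion

Removing transition noise makes convex IRL minimax optimal for well-specified experts under stochastic dynamics, after a burn-in. It also gives a fast oracle inequality at every sample size, without identifiability. Before the burn-in, a gap to maximum likelihood remains for every efficient estimator that returns a reward, unless NP = RP.

Our results assume known dynamics. We do not claim that the dependence on $h$, the factor $S^2$ in general state spaces, or the burn-in in Theorem 4.2 is optimal.

## References

- V. Aguirregabiria and P. Mira. Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models. *Econometrica*, 2002.
- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 2002.
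- H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.
- D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.
- U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi. Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.
- J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.
- D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 2021.
- [SK] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
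- G. Swamy, N. Rajaraman, M. Peng, S. Choudhury, J. A. Bagnell, Z. S. Wu, J. Jiao, and K. Ramchandran. Minimax optimal online imitation learning via replay estimation. *NeurIPS*, 2022.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- L. van der Laan, A. Bibaut, and N. Kallus. Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407, 2025.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
- B. Ziebart. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University, 2010.
- M. Zinkevich, M. Bowling, N. Bard, M. Kan, and D. Billings. Optimal unbiased estimators for evaluating agent performance. *AAAI*, 2006.

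## A Preliminaries

### A.1 Growth of the Risk

Let $\mathsf H(\theta')\succ0$, $\Delta=\theta-\theta'$ and $x=G\|\Delta\|$. We use two results of [SK]. First, their Lemma D.3 gives the first inequality in

$$
\beta D_{\mathsf{KL}}(P_{\theta'},P_\theta)\ge\frac{e^{-x}+x-1}{x^2}\|\Delta\|^2_{\mathsf H(\theta')}\ge\frac{\|\Delta\|^2_{\mathsf H(\theta')}}{2+x}. \tag{14}
$$

The second holds because $(2+x)e^{-x}+x-2$ vanishes at zero and is nondecreasing.

Second, suppose $\|\Delta\|^2_{\mathsf H(\theta')}\le\lambda_{\min}(\mathsf H(\theta'))/G^2$. Then their Corollary D.4 gives

$$
\mathsf H(\theta)\succeq e^{-1}\mathsf H(\theta'),\qquad
\beta D_{\mathsf{KL}}(P_{\theta'},P_\theta)\le(e-2)\|\Delta\|^2_{\mathsf H(\theta')}, \tag{15}
$$

together with the equivalences (10) for the pair $\theta',\theta$. In particular, (10) holds whenever $\|\hat\theta-\theta_\star\|^2_{\mathsf H_\star}\le\beta/\kappa$.

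**Lemma A.1.** Let $\kappa<\infty$, $\theta\in\Theta$, $\Delta=\theta-\theta_\star$ and $\mathcal E=\mathcal E(\theta)$.

1. $\|\Delta\|^2_{\mathsf H_\star}\le\beta(4\mathcal E+2\kappa\mathcal E^2)$.
2. If $\mathcal E\le a+\eta G\|\Delta\|$ and $0\le\kappa\eta\le1/4$, then $\mathcal E\le2a+4\kappa\eta^2$.

*Proof.* Put $\rho=\|\Delta\|_{\mathsf I}$, so that $G\|\Delta\|\le\sqrt\kappa\rho$. By (4) and (14), $\rho^2\le(2+\sqrt\kappa\rho)\mathcal E$. Hence $\rho\le\sqrt{2\mathcal E}+\sqrt\kappa\,\mathcal E$, which gives Part 1. For Part 2,

$$
\eta G\|\Delta\|\le\eta\sqrt{2\kappa\mathcal E}+\kappa\eta\mathcal E\le2\kappa\eta^2+\mathcal E/2. \qquad∎
$$

### A.2 Concentration

Let $X_1,\dots,X_n$ be i.i.d. centered vectors with $\|X_i\|\le B$ and covariance $\Gamma$, and let $Y=\|\sum_iX_i\|$. The inequality of Bousquet (2002), applied to unit linear functionals, states that with probability at least $1-\delta$,

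$$
Y\le\mathbb EY+\sqrt{2\ell\,(n\|\Gamma\|_{\rm op}+2B\,\mathbb EY)}+B\ell/3.
$$

Since $\mathbb EY\le\sqrt{n\operatorname{tr}\Gamma}$, on this event

$$
\Big\|\frac1n\sum_iX_i\Big\|^2\lesssim\frac{\operatorname{tr}\Gamma+\|\Gamma\|_{\rm op}\ell}{n}+\frac{B^2\ell^2}{n^2}. \tag{16}
$$

**Lemma A.2.** Let $\mathsf A\succeq\mathsf I$ and $\mathsf A\succeq(G^2/\bar\kappa)I_d$ with $0<\bar\kappa<\infty$. Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors with covariance $\Sigma$, and suppose

$$
\|\xi_i\|\le2bG,\qquad \Sigma\preceq v\mathsf A,\qquad \operatorname{tr}(\Sigma\mathsf A^{-1})\le\bar d.
$$

Put $w=\frac2n\mathsf A^{-1}\sum_i\xi_i$.

1. With probability at least $1-\delta$, $\ \|w\|^2_{\mathsf A}\lesssim(\bar d+v\ell)/n+\bar\kappa b^2\ell^2/n^2$.
2. If $z\ge2$ and $n\ge8\bar\kappa z\max\{v,b\}$, then $\mathbb E\,\nu(w)\le35e^{-z/4}\,\bar d/n$.

*Proof.* Part 1 is (16) for $X_i=\mathsf A^{-1/2}\xi_i$.

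For Part 2, fix a trajectory $\tau$ with $\|g(\tau)\|\le G$, and write $g=g(\tau)$. The variable $Y=-z\langle w,g\rangle$ is a sum of $n$ independent centered terms, each bounded in absolute value by $4z\bar\kappa b/n\le1$. Its variance is

$$
y(\tau)=\frac{4z^2}{n}\,g^\top\mathsf A^{-1}\Sigma\mathsf A^{-1}g\le\frac{4z^2v\bar\kappa}{n}\le\frac z2.
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^Y\le e^{y(\tau)}$. Therefore

$$
\mathbb E[e^Y-1-Y]\le e^{y(\tau)}-1\le y(\tau)e^{z/2}.
$$

The function $e^Y-1-Y$ is nonnegative, and it is at least $e^Y/2$ for $Y\ge2$. Thus

$$
(1+\langle w,g\rangle)_-=\frac{Y-z}{z}\mathbf 1\{Y\ge z\}\le\frac{e^{Y-z}}2\mathbf 1\{Y\ge z\}\le e^{-z}(e^Y-1-Y).
$$

Take expectations over the $\xi_i$, and then integrate $\tau$ against $P_\star$. Using $\mathsf I\preceq\mathsf A$,

$$
\mathbb E\,\nu(w)\le e^{-z/2}\,\frac{4z^2}{n}\operatorname{tr}(\mathsf A^{-1}\Sigma\mathsf A^{-1}\mathsf I)\le4z^2e^{-z/2}\,\frac{\bar d}{n}.
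$$

Finally, $4z^2e^{-z/4}\le35$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

*Step 1 (Concentration).* Apply Lemma A.2 to $\xi_i=\beta^{-1}(\phi(\tau^i)-\phi(\pi^{\mathsf E}))$ with

$$
\mathsf A=\mathsf I,\quad \bar\kappa=\kappa,\quad b=\frac{B_\phi}{B_A},\quad v=\frac{v_\star}\beta,\quad \bar d=\frac{d_\star}\beta,\quad z=4\log\frac{70(2+\bar d/m_\star)}{\delta}.
$$

Condition (11) gives $n\ge8\kappa zm_\star$. By the lemma and Markov's inequality, each used with failure probability $\delta/2$,

$$
\|w\|_{\mathsf I}^2\lesssim\bar\epsilon_n,\qquad
\nu(w)\le\frac{\bar d}{n(2+\bar d/m_\star)}\le\frac{\min\{\bar d,m_\star\}}{n}.
$$

In particular, $\kappa\nu(w)\le1/4$.

*Step 2 (Risk).* Let $\Delta=\hat\theta-\theta_\star$ and $\mathcal E=\mathcal E(\hat\theta)$. In (6) we have $2u=\mathsf Iw$. Lemma 3.2 and (4) give

$$
2\mathcal E\le\langle\mathsf Iw,\Delta\rangle\le\mathcal E+\|w\|_{\mathsf I}^2+G\|\Delta\|\nu(w).
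$$

By Lemma A.1(2),

$$
\mathcal E\le2\|w\|_{\mathsf I}^2+4\kappa\nu(w)^2\le2\|w\|_{\mathsf I}^2+\bar d/n\lesssim\bar\epsilon_n.
$$

This is Part 1, and Lemma A.1(1) gives Part 2. If $\kappa\bar\epsilon_n\le c$, then $\|\Delta\|^2_{\mathsf H_\star}\le\beta/\kappa$, which gives Part 3.

*Step 3 (Comparison with (8)).* Since $v\le\bar d$,

$$
m_\star\log\frac{2+\bar d/m_\star}{\delta}\le m_\star(\ell+\log2)+\frac{\bar d}2\lesssim\ell\max\{\bar d,b\}.
$$

So (8) implies (11). It also makes $\kappa\bar\epsilon_n=\kappa(\bar d+v\ell)/n+(\kappa b\ell/n)^2$ as small as required. ∎

### B.2 One Denoised Step

Call a pilot $\tilde\pi$ *admissible* if $P^{\tilde\pi}\ll P_\star$ and $\|Z^{\tilde\pi}\|\le B_A$ holds $P_\star$-almost surely. Every $\pi_\theta$ is admissible.

**Proposition B.1.** Let $P^{\mathsf E}\ll P_\star$. Fix an admissible pilot, and put

$$
\tilde h=D_{\mathsf H}(P^{\tilde\pi},P_\star),\qquad \zeta=\sqrt{\Lambda/n}\,\big(\sqrt{\epsilon_n}+h+\tilde h\big).
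$$

With probability at least $1-\delta$, the output $\theta^+$ of (5) satisfies both

$$
\mathcal E(\theta^+)\lesssim\epsilon_n+S\zeta, \tag{17}
$$

$$
\mathcal E(\theta^+)\lesssim\epsilon_n+\frac{\kappa\Lambda}{n}(h^2+\tilde h^2)\qquad\text{if }\kappa\zeta\le c. \tag{18}
$$

*Proof.* Put $\tilde g=Z^{\tilde\pi}/\beta$. By (1), the vector $u$ in (6) is the centered empirical mean of $\tilde g$.

*Step 1 (Splitting).* Let $\Omega=\{dP^{\mathsf E}/dP_\star\le4\}$, and write

$$
\tilde g=g\mathbf 1_\Omega+X,\qquad X=(\tilde g-g)\mathbf 1_\Omega+\tilde g\mathbf 1_{\Omega^c}.
$$

Let $u=u_1+u_2$ be the corresponding split into centered empirical means.

*Step 2 (Remainder).* On $\Omega^c$, the densities satisfy $p^{\mathsf E}\le4(\sqrt{p^{\mathsf E}}-\sqrt{p_{\theta_\star}})^2$. Hence $P^{\mathsf E}(\Omega^c)\le4h^2$. By Lemma 3.1,

$$
\mathbb E^{\pi^{\mathsf E}}\|X\|^2\le4\,\mathbb E_\star\|\tilde g-g\|^2+4G^2h^2\le16G^2\tilde h^2+4G^2h^2.
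$$

Also $\|X\|\le2G$. By (16), with probability at least $1-\delta/3$,

$$
\|u_2\|\lesssim G(h+\tilde h)\sqrt{\ell/n}+G\ell/n\lesssim G\zeta.
$$

*Step 3 (Main term).* Under the expert, $g\mathbf 1_\Omega$ has covariance at most $4\mathsf I$. We work with a shifted information matrix, as is done for ridge penalties by Marteau-Ferey et al. (2019), although here the shift enters only the analysis. Set

$$
z=4\log(420d/\delta),\qquad \bar\kappa=\frac n{32z},\qquad \gamma=\frac{G^2}{\bar\kappa},\qquad \mathsf A=\mathsf I+\gamma I_d.
$$

Lemma A.2 applies to $w=2\mathsf A^{-1}u_1$ with $b=1$, $v=4$ and $\bar d=4d$. Together with Markov's inequality, it gives, with probability at least $1-2\delta/3$,

$$
\|w\|^2_{\mathsf A}\lesssim\epsilon_n,\qquad \nu(w)\le1/n\le\zeta.
$$

On this event, $\gamma\|w\|\le\sqrt\gamma\,\|w\|_{\mathsf A}\lesssim G\sqrt{\Lambda\epsilon_n/n}\le G\zeta$.

*Step 4 (Combination).* Let $\Delta=\theta^+-\theta_\star$ and $\mathcal E=\mathcal E(\theta^+)$. We have $2u=\mathsf Iw+\gamma w+2u_2$. By (6), Lemma 3.2 and (4),

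$$
2\mathcal E\le\mathcal E+\|w\|_{\mathsf I}^2+\big(G\nu(w)+\gamma\|w\|+2\|u_2\|\big)\|\Delta\|+2/n.
$$

Thus $\mathcal E\lesssim\epsilon_n+\zeta G\|\Delta\|$. The bound $G\|\Delta\|\le S$ gives (17).

If $\kappa\zeta\le c$, Lemma A.1(2) gives

$$
\mathcal E\lesssim\epsilon_n+\kappa\zeta^2\lesssim\epsilon_n+\frac{\kappa\Lambda}n(\epsilon_n+h^2+\tilde h^2).
$$

Since $\kappa\Lambda/n\lesssim\kappa\zeta\le c$, this proves (18). ∎

### B.3 Proof of Theorem 4.2

*Part 1.* Write $j=K-k$. Step $k$ uses $n_k\ge2^{-j}n/4$ trajectories. Apply Proposition B.1 to this step, conditionally on the earlier batches, with $\delta_k=2^{-j-1}\delta$. All the resulting events hold together with probability at least $1-\delta$, and we work on their intersection.

The values of $\epsilon_n$ and $\Lambda/n$ for step $k$ are at most $C(j+1)2^j$ times their values at $(n,\delta)$. Put

$$
x_k=\min\{2,\mathcal E(\theta_k)\},\qquad \Psi=\epsilon_n+S^2\Lambda/n+Sh\sqrt{\Lambda/n}.
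$$

By (4), the pilot of step $k$ has $\tilde h^2\le x_{k-1}$. Applying $ab\le a^2/4+b^2$ to the terms of (17) containing $\tilde h$ and $\sqrt{\epsilon_n}$ gives

$$
\mathcal E(\theta_k)\le\tfrac14x_{k-1}+C(j+1)2^j\,\Psi.
$$

Unroll this recursion from $x_0\le2$. For $k\ge\max\{1,K-2\}$,

$$
\mathcal E(\theta_k)\le2\cdot4^{-k}+C\Psi\sum_{i\ge0}4^{-i}(j+i+1)2^{j+i}\lesssim\Psi, \tag{19}
$$

because $j\le2$ and $4^{-k}\lesssim1/n$. Taking $k=K$ proves the first claim.

For (12), use (4), the bound $h^2\le D_{\mathsf{KL}}(P^{\mathsf E},P_\star)$, and $CSh\sqrt{\Lambda/n}\le\alpha h^2+C^2S^2\Lambda/(4\alpha n)$.

*Part 2.* Put $q=\kappa\Lambda/n$. The hypothesis says that $q(S+\sqrt d+\kappa h^2)$ is sufficiently small, and it implies $K\ge3$. By (19), the pilots of steps $K-1$ and $K$ satisfy

$$
\tilde h^2\lesssim\epsilon_n+S^2\Lambda/n+h^2.
$$

Since $\epsilon_n\le2d\Lambda/n$, both steps have

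$$
\kappa\zeta\lesssim q(\sqrt d+S)+\sqrt{q\kappa h^2}.
$$

So (18) applies to both. It gives first $\mathcal E(\theta_{K-1})\lesssim\epsilon_n+qh^2+qS^2\Lambda/n$, and then

$$
\mathcal E(\theta_K)\lesssim\epsilon_n+qh^2+q\,\mathcal E(\theta_{K-1})\lesssim\epsilon_n+qh^2+(qS)^2\Lambda/n\lesssim\epsilon_n'.
$$

The parameter bound follows from Lemma A.1(1), since $\kappa\epsilon_n'\le\kappa\epsilon_n+1$.

*Part 3.* Use failure probability $\delta/2$ for each half, and let $C_0$ be the constant in (8). By Theorem 4.1 and (4), the pilot satisfies $\kappa\tilde h^2\lesssim\kappa\bar\epsilon_n\lesssim1/C_0$. Since $d_\star\ge\beta d$, condition (8) also gives $\kappa\Lambda/n\lesssim\kappa\epsilon_n\lesssim1/C_0$. As $h=0$,

$$
\kappa\zeta\lesssim\sqrt{\kappa\Lambda/n}\,\big(\sqrt{\kappa\epsilon_n}+\sqrt\kappa\,\tilde h\big)\lesssim1/C_0.
$$

For large $C_0$, (18) yields $\mathcal E(\hat\theta)\lesssim\epsilon_n+\Lambda/n\lesssim\epsilon_n$. Lemma A.1(1) then gives $\|\hat\theta-\theta_\star\|^2_{\mathsf H_\star}\lesssim\beta\epsilon_n$. This error is at most $\beta/\kappa$ for large $C_0$, so (10) holds. ∎

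## C Statistical Lower Bounds

### C.1 Proof of Proposition 4.3

Shrink $U$ so that $\mathsf H\succeq\underline\lambda I_d$ on $U$ for some $\underline\lambda>0$. Theorem 4.5 of [SK] states that, for large $n$ and every estimator,

$$
\sup_{\theta\in U}P_\theta^{\otimes n}\big(\|\hat\theta-\theta\|^2_{\mathsf H(\theta)}\ge c\beta d/n\big)\ge1/2.
$$

This proves the parameter bound when $d\ge\ell$.

If $d<\ell$, choose $\theta'$ with $\|\theta'-\theta^\circ\|^2_{\mathsf H(\theta^\circ)}=\frac\beta n\log\frac1{4\delta}$. For large $n$, we have $\theta'\in U$ and (15) applies. The KL divergence $D$ between the two product laws is then less than $\log\frac1{4\delta}$.

The two error probabilities of any test sum to at least $\frac12e^{-D}>2\delta$ (Tsybakov, 2009, Lemma 2.6). Apply this to the test that selects the parameter nearer to $\hat\theta$ in the $\mathsf H(\theta^\circ)$-norm. For some $\theta\in\{\theta^\circ,\theta'\}$, with probability greater than $\delta$,

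$$
\|\hat\theta-\theta\|^2_{\mathsf H(\theta)}\ge\frac{\beta}{4en}\log\frac1{4\delta}\ge\frac{\beta\ell}{12en}.
$$

In either case, put $\rho=\|\hat\theta-\theta\|_{\mathsf H(\theta)}$. By (14), $\beta D_{\mathsf{KL}}(P_\theta,P_{\hat\theta})\ge\rho^2/(2+G\rho/\sqrt{\underline\lambda})$. The right side increases in $\rho$. For large $n$, it is at least $c\beta\epsilon_n/3$ whenever $\rho^2\ge c\beta\epsilon_n$. ∎

### C.2 Proof of Proposition 4.4

*Part 1.* Let the initial state $s$ be uniform on $\{\pm1\}$, and let $\mathcal A=\{\pm1\}$ and $\Theta=[-1,1]$. Take $\phi(s,a)=s+\alpha a$ with $\alpha=n^{-1/4}/2$, and let the expert be $\pi_0$. Then $J^\star(\theta)=\log(2\cosh\alpha\theta)$. We may take $B_A=2\alpha$, so $S\le2$.

The empirical feature mean $f$ is a weighted Rademacher sum, with $\mathbb Ef^2=(1+\alpha^2)/n>16\alpha^4$ and $\mathbb Ef^4\le3(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality, $|f|>\alpha^2$ with probability at least $(15/16)^2/3>1/4$.

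Since $|(J^\star)'|\le\alpha^2$ on $\Theta$, this event forces $\hat\theta=\pm1$. By (3), the KL risk is then $\log\cosh\alpha\ge\alpha^2/3=1/(12\sqrt n)$.

*Part 2.* Take one state, $T=\beta=1$, and actions $0,\dots,d$ with features $0,e_1,\dots,e_d$. The expert plays each nonzero action with probability $q\le1/(2d)$, which is well-specified for large $B_\theta$. Here $B_\phi=1$, $B_A=2$ and $\lambda_\star=q(1-dq)$, so $4/q\le\kappa\le8/q$.

Let $Y$ count the nonzero actions that are never observed. The assumption on $n$ gives $\mathbb EY=d(1-q)^n\ge de^{-2qn}\ge2\delta$. Since $(1-2q)^n\le(1-q)^{2n}$, we have $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$. Hence

$$
\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{2\delta}{1+2\delta}\ge\delta.
$$

In this instance, Min-Max-IRL minimizes $D_{\mathsf{KL}}(\hat P,P_\theta)$, where $\hat P$ is the empirical action law. The laws $P_\theta$, $\theta\in\mathbb R^d$, fill the interior of the simplex, so the minimum tends to zero as $B_\theta\to\infty$. The fitted probability of an unobserved action therefore tends to zero, and the KL risk diverges. ∎

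## D Proof of Theorem 4.5

*Part 1.* In a tabular instance, every Markov policy is admissible. The empirical-frequency policy, taken to be uniform at unvisited states, maximizes the likelihood among Markov policies.

We use the following bound for well-specified maximum likelihood (Foster et al., 2024; [SK, Theorem F.4]). Suppose every density in a class is at most $e^{1/n}$ times some member of a subclass of size $\mathcal N$. Then the squared Hellinger error is $O(\log(\mathcal N/\delta)/n)$ with probability at least $1-\delta$.

Put $Q=nT|\mathcal A|$. Replace each $\pi_t(\cdot\mid s)$ by the distribution $\bar\pi_t(\cdot\mid s)$ proportional to $\lceil Q\pi_t(\cdot\mid s)\rceil$. Then $\pi_t\le(1+|\mathcal A|/Q)\bar\pi_t$, so the ratio of trajectory densities is at most $e^{1/n}$. There are at most $(Q+1)^N$ policies $\bar\pi$.

Therefore $\tilde h^2\lesssim N\log(nN/\delta)/n$ with probability at least $1-\delta/2$. The quantities $\epsilon_n$ and $\zeta$ are then bounded by the same order, and (17) proves the claim.

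*Part 2.* We reduce from 3-SAT. Take a formula with $d$ variables and $m$ clauses of three literals each.

*Step 1 (The MDP).* Let $T=2$ and $\mathcal A=\{1,2,3\}$. The states are the clauses and an absorbing state $o$. The initial state is a uniformly random clause, and $\phi_1=0$.

At a clause $s$, action 1 stays at $s$ with probability $q=1/(20n)$ and otherwise moves to $o$. Actions 2 and 3 move to $o$. Let $\phi_2(o,\cdot)=0$. Let $\phi_2(s,a)=e_i$ if the $a$-th literal of $s$ is $x_i$, and $\phi_2(s,a)=-e_i$ if it is $\neg x_i$.

Set $B_\phi=1$, $B_\theta=d$ and $1/\beta=20n\lceil\log_2(120n)\rceil$. Then $N=d+6(m+1)$ and $S\lesssim dn\log2n$. The soft Bellman equations give

$$
\pi_{\theta,1}(1\mid s)=\frac{e^{y_\theta(s)}}{e^{y_\theta(s)}+2},\qquad
y_\theta(s)=q\log\Big(\frac13\sum_{a=1}^3e^{\langle\theta,\phi_2(s,a)\rangle/\beta}\Big).
$$

*Step 2 (Simulating the expert).* Suppose $\theta^{\mathsf E}\in\{\pm1\}^d$ encodes a satisfying assignment, and let $P^{\mathsf E}=P_{\theta^{\mathsf E}}$. Every clause has $y_{\theta^{\mathsf E}}(s)\ge q/\beta-\log3\ge\log(40n)$. So the expert's first action is 1 with probability at least $1-1/(20n)$.

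Let $P^\circ$ be the law that draws a uniform clause, plays action 1, moves to $o$, and plays a uniform action. It can be sampled without knowing $\theta^{\mathsf E}$. Its total variation distance from $P^{\mathsf E}$ is at most $1/(10n)$. Given $n$ samples from $P^\circ$, the supposed algorithm therefore satisfies (13) with probability at least $2/3-1/10>1/2$.

*Step 3 (Decoding).* Set $x_i$ to true exactly when $\hat\theta_i>0$. If this assignment violates a clause $s$, then $y_{\hat\theta}(s)\le0$, so $\pi_{\hat\theta,1}(1\mid s)\le1/3$. Data processing applied to the event $\{s_1=s,\ a_1=1\}$ gives

$$
D_{\mathsf H}^2(P^{\mathsf E},P_{\hat\theta})\ge\frac{\big(\sqrt{0.95}-\sqrt{1/3}\big)^2}{m}>\frac1{7m}.
$$

The right side of (13) is $O\big((N\log2n)^{r+1}n^{-\alpha}\big)$. It is below $1/(7m)$ for a suitable $n$ polynomial in $N$. For that $n$, the decoded assignment satisfies any satisfiable formula with probability greater than $1/2$. The reduction runs in polynomial time and the assignment can be checked, so 3-SAT lies in RP. ∎
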